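# Sharp Guarantees for Information Relaxation Bounds in Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much an information relaxation improves the lower bound from a Bellman feasible approximate value function in a discounted Markov decision process with bounded costs. Brown and Haugh guarantee an improvement proportional to the smallest Bellman slack, which is often zero. We prove a guarantee that contains theirs and covers the same relaxations and reformulations. Suppose, for example, that the approximation has uniform error at most $\eta$, that every action gap is at least $\Delta>0$, and that the reformulation preserves the transitions of the optimal policy. Then the duality gap is at most $\eta-\Delta/2$ when $\Delta\le\eta$, and at most $(\eta/2)\exp(1-\Delta/\eta)$ when $\Delta\ge\eta$. These expressions are the exact worst case over all finite problems and discount factors. The general result needs no uniform action gap: it averages the same expressions over the smallest gap met along a trajectory. We also show that, in finite problems with a unique optimal policy, iterating the exact dual bound reaches any given accuracy in a number of steps controlled by $\eta$ and $\Delta$ alone.

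**Keywords:** infinite horizon dynamic programs, information relaxations, action gaps, martingale inequalities.

## 1. Introduction

A lower bound on the optimal cost of a dynamic program (DP) is useful to the extent that it is tight. Information relaxations produce such bounds by letting the decision maker see the future and charging a penalty for doing so. The penalty is usually built from an approximate value function $\bar V$. It is then natural to ask how much closer the resulting bound $L$ is to the optimal value $V$ than $\bar V$ was.

Brown and Haugh (2017) (hereafter, BH) address this question for discounted problems, allowing general changes of the transition law. They show that if $\bar V$ satisfies every Bellman inequality with slack at least $\epsilon\ge0$, then $L$ exceeds $\bar V$ by at least a multiple of $\epsilon$. They note that this guarantee may be coarse and that good approximations may have $\epsilon=0$. In that case the guarantee is only $L\ge\bar V$, although the improvements in their experiments are often large.

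In this paper, we determine the worst-case improvement in terms of the approximation error and the action gaps. The action gap in a state is the least loss from taking one action other than the optimal policy's action. The answer is expressed through the function

$$
\psi(z)=\begin{cases}1-z/2,&0\le z\le1,\\ \tfrac12\exp(1-z),&1\le z\le\infty.\end{cases}
$$

Let $\bar V$ be Bellman feasible with $\|V-\bar V\|_\infty\le\eta$. Let $\Delta_*$ be the smallest action gap that the optimal policy meets before a geometric time with mean $1/(1-\alpha)$, where $\alpha$ is the discount factor. For the standard geometric-horizon formulation, and more generally for reformulations that preserve the optimal policy's transitions, we show that

$$
0\le V(x_0)-L(x_0)\le\eta\,\mathbb E[\psi(\Delta_*/\eta)]. \tag{1}
$$

No factor involving $1/(1-\alpha)$ or the number of states or actions multiplies this bound, and $\psi$ cannot be lowered at any point.

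Inequality (1) shows that the duality gap can be of much smaller order than the error in the penalty. It is $O(\eta^2)$ when $\Delta_*$ has a bounded density, and exponentially small in $1/\eta$ when the action gaps are bounded away from zero. If the gaps are at least $5\eta$, less than one percent of $\eta$ remains. The full theorem allows every reformulation considered by BH and any stationary reference policy, and it adds a nonnegative term to their guarantee.

### 1.1. Literature Review and Outline

Information relaxation duality for general DPs is due to Rogers (2007) and Brown, Smith, and Sun (2010), building on work of Rogers (2002) and Haugh and Kogan (2004) on optimal stopping. Brown and Smith (2022) give a survey. Desai, Farias, and Moallemi (2013) show that the approach improves on approximate linear programming. Ye, Zhu, and Zhou (2018) obtain the improvement $\epsilon/(1-\alpha)$ for the geometric-horizon formulation, independently of BH. Chen, Ma, Liu, and Yu (2024) show that iterating the dual bound solves an $N$-period problem in $N+1$ steps. Soheili, Nadarajah, and Yang (2026) construct a bound between the linear programming and pathwise bounds.

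The general error estimates that we know for dual bounds are linear in the approximation error. See Chen and Glasserman (2007) and Desai, Farias, and Moallemi (2012) for stopping problems. Belomestny, Levin, Naumov, and Samsonov (2021) treat a related bound for discounted DPs, with a constant of order $1/(1-\alpha)$. Balseiro and Brown (2019) obtain guarantees for particular models. Action gaps are known to give faster rates for the performance of greedy *policies* (Belomestny 2011; Farahmand 2011; Hu, Kallus, and Uehara 2021; Wang, Blanchet, and Glynn 2026). Our results concern the dual bound, where the decision maker can choose in hindsight when to deviate.

Our proofs use several established ideas. Comparing a policy with the hindsight optimum where they disagree is in the spirit of Vera and Banerjee (2021). Exponential tails for increasing processes with bounded potential are classical (Garsia 1973), as are prophet inequalities for bounded sequences (Hill and Kertz 1983). We obtain exact constants by Burkholder's special function method (see Osękowski 2012). Our extremal example is a discrete version of Brownian motion stopped at a fixed drawdown (Taylor 1975).

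Section 2 sets up the model and reviews BH. Section 3 gives the guarantee, its sharpness, and the resulting rates. Section 4 applies it to dual iteration, and Section 5 concludes. Proofs are in Appendix A. Appendix B replaces the uniform error bound by a local one.

## 2. Problem Formulation

### 2.1. The Primal Dynamic Program

The state space $X$ and action space $U$ are Borel spaces. The feasible actions in state $x$ form a nonempty set $U(x)$, and the set of feasible pairs is Borel. States evolve by $x_{t+1}=s(x_t,u_t,w_{t+1})$, with $s$ Borel and the $w_t$ IID. The cost $c(x,u)$ is bounded and Borel, and $\alpha\in(0,1)$. We write $P_u(x,\cdot)$ for the transition kernel.

For a stationary Borel policy $\mu$, we write $P_\mu$ for its kernel and $V_\mu$ for its expected discounted cost. We assume that some such policy is optimal, with value $V$.

An approximate value function $\bar V$ is a bounded Borel function on $X$. Its *slack* is

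$$
r(x,u):=c(x,u)+\alpha P_u\bar V(x)-\bar V(x).
$$

It is *$\epsilon$-Bellman feasible* if $r\ge\epsilon$ at all feasible pairs, and *Bellman feasible* if $r\ge0$.

### 2.2. Reformulations and Review of BH

A *reformulation* replaces $s$ by Borel transition functions $\tilde s_t$ that may also lead to a costless absorbing state outside $X$. The absorption time $\tau\ge1$ is almost surely finite and does not depend on states or actions.

Let $Q_{t,u}(x,\cdot)$ be the new transition kernel, restricted to $X$. Let $\varphi_{t,u}(x,y)$ be a finite Borel version of the density, with respect to $Q_{t,u}(x,\cdot)$, of the absolutely continuous part of $P_u(x,\cdot)$. An action sequence $\mathbf u$ generates states $\tilde x_t$, with $\tilde x_0=x_0$, and has penalized cost

$$
\tilde c(\mathbf u):=\bar V(x_0)+\sum_{t<\tau}\alpha^t\Phi_t(\mathbf u)\,r(\tilde x_t,u_t),
\qquad
\Phi_t(\mathbf u):=\prod_{i<t}\varphi_{i,u_i}(\tilde x_i,\tilde x_{i+1}).
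$$

An *information relaxation* $\mathbb G$ is a filtration containing the natural one. The bound $L(x_0)$ is the infimum of $\mathbb E[\tilde c]$ over $\mathbb G$-adapted policies. Perfect information, which reveals the whole scenario $\mathbf w=(w_t)_{t\ge1}$ at time zero, gives the smallest value.

Two reformulations are of particular interest. In both, absorption has probability $1-\alpha$ in each period.

- The *strong stochastic shortest path (SSP) formulation* otherwise uses $s$. Here $\alpha^t\Phi_t=1$ for $t<\tau$.
- The *weak formulation following $\mu$* otherwise uses $s(x,\mu(x),w)$, whatever action is chosen. Its inner problems involve one state per period.

Put $\gamma_t:=\alpha\inf_{x,u,y}\varphi_{t,u}(x,y)$ and $\kappa:=\mathbb E[\sum_{t<\tau}\prod_{i<t}\gamma_i]$. The following statement is taken from Propositions 3.1 and 3.3 of BH, numbered as in their March 2015 version.

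**Proposition 2.1. (Brown and Haugh)** *If $\bar V$ is $\epsilon$-Bellman feasible with $\epsilon\ge0$, then*

$$
\bar V(x_0)+\kappa\epsilon\le L(x_0)\le V(x_0). \tag{2}
$$

*For the strong SSP formulation, $\kappa=1/(1-\alpha)$ and (2) holds for any real $\epsilon$.*

For time-homogeneous reformulations, $\kappa$ is the constant $1/(1-\alpha\delta)$ of BH, where $\delta$ is the infimum of the likelihood ratio given no absorption.

### 2.3. Errors, Margins, and Coverage

Fix an $\epsilon$-Bellman feasible $\bar V$ and a stationary policy $\mu$, which need not be optimal. Define

$$
r^\circ:=r-\epsilon,\qquad h:=V_\mu-\bar V-\frac{\epsilon}{1-\alpha},\qquad a(x,u):=c(x,u)+\alpha P_uV_\mu(x)-V_\mu(x).
$$

Substitution gives

$$
r^\circ(x,u)=a(x,u)+h(x)-\alpha P_uh(x). \tag{3}
$$

Since $a(x,\mu(x))=0$, the *error* $h$ is the discounted value of $\mu$ under the nonnegative cost $r^\circ$. In particular, $h\ge0$.

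A *margin* is a Borel function $\Delta:X\to[0,\infty]$ such that

$$
\Delta(x)\le\max\{a(x,u),\,r^\circ(x,u)\}\qquad\text{for all }u\in U(x)\setminus\{\mu(x)\}.
$$

The zero function is always a margin. If $\mu$ is optimal, so is every nonnegative Borel lower bound on the *action gap* $\inf_{u\ne\mu(x)}a(x,u)$, where $\inf\emptyset=\infty$. The action gap is itself Borel when $U$ is countable. Margins can also be read off from the slacks, without knowing $V$.

Let $(x_t)$ be the trajectory of $\mu$ in the original model. Let $T$ be independent of it, with $\mathbb P(T>t)=\alpha^t$. Set

$$
\Delta_*:=\min_{t<T}\Delta(x_t).
$$

Finally, we measure how well the reformulation covers this trajectory. The kernel

$$
K_t(x,dy):=\min\{1,\alpha\varphi_{t,\mu(x)}(x,y)\}\,Q_{t,\mu(x)}(x,dy)
$$

is the minimum of $\alpha P_\mu$ and $Q_{t,\mu}$. Let $q_t(x,y)\in[0,1]$ be a Borel version of its density with respect to $\alpha P_\mu(x,dy)$. The *coverage* is

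$$
\Pi:=\prod_{t=0}^{T-2}q_t(x_t,x_{t+1}).
$$

A reformulation *preserves $\mu$* if $Q_{t,\mu}\ge\alpha P_\mu$ for all $t$, in which case $\Pi=1$ almost surely. The strong SSP formulation preserves every policy, and the weak formulation following $\mu$ preserves $\mu$.

## 3. Guarantees for Information Relaxation Bounds

### 3.1. Main Result

For $\eta>0$, $0\le d\le\eta$, and $0\le z\le\infty$, define

$$
\Gamma_\eta(d,z):=\begin{cases}
d,&z=0,\\[2pt]
d-\dfrac{\big((d+z-\eta)^+\big)^2}{2z},&0<z\le\eta,\\[8pt]
\Big(d-\dfrac{d^2}{2\eta}\Big)\exp(1-z/\eta),&z\ge\eta.
\end{cases}
$$

This function is nondecreasing in $d$, and $\Gamma_\eta(\eta,z)=\eta\psi(z/\eta)$.

**Theorem 3.1. (Bound Guarantees)** *Consider any reformulation, any information relaxation, and any stationary policy $\mu$. Let $\bar V$ be $\epsilon$-Bellman feasible with $\epsilon\ge0$, let $\Delta$ be a margin, and let $\eta>0$ satisfy $h\le\eta$. Put $d:=h(x_0)$, $\Delta_0:=\Delta(x_0)$, and*

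$$
\Psi:=\mathbb E\big[1-\Pi+\Pi\,\psi(\Delta_*/\eta)\big].
$$

*(i) The information relaxation bound satisfies*

$$
L(x_0)\ge\bar V(x_0)+\kappa\epsilon+d-\Gamma_\eta(d,\Delta_0)-\eta\big(\Psi-\psi(\Delta_0/\eta)\big). \tag{4}
$$

*(ii) Consequently,*

$$
L(x_0)\ge\bar V(x_0)+\kappa\epsilon+(d-\eta\Psi)^+. \tag{5}
$$

*(iii) If the reformulation preserves $\mu$ and $\Delta$ is constant, then*

$$
L(x_0)\ge\bar V(x_0)+\kappa\epsilon+d-\Gamma_\eta(d,\Delta). \tag{6}
$$

*(iv) For the strong SSP formulation, (i)–(iii) hold for any real $\epsilon$.*

The choice $\Delta\equiv0$ in (4) returns the lower bound in (2). Inequalities (5) and (6) add a nonnegative term to that bound. In (6), the added term is positive whenever $d>(\eta-\Delta)^+$.

With $\epsilon=0$, part (ii) gives

$$
V_\mu(x_0)-L(x_0)\le\eta\Psi\le\eta\big(\mathbb E[1-\Pi]+\mathbb E[\psi(\Delta_*/\eta)]\big).
$$

The left side is the suboptimality gap that one reports for a heuristic $\mu$. On the right, the error $\eta$ is multiplied by two terms, one for imperfect coverage and one for near ties. For example, a strong formulation truncated after $N$ periods has $\mathbb E[1-\Pi]=\alpha^N$. Taking $\mu$ optimal and $\Pi=1$ gives (1).

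The intuition is as follows. Because slacks are nonnegative, a decision maker with hindsight cannot earn back the cost of a first departure from $\mu$. By (3), that departure costs at least $(\Delta(x)+h(x)-\eta)^+$. It helps only when the slack still to be paid under $\mu$ is larger than this. The remaining slack always has conditional mean at most $\eta$, however long the horizon, so large values are exponentially rare.

### 3.2. Sharpness

**Theorem 3.2. (Exact Worst Case)** *Use perfect information with either the strong SSP formulation or the weak formulation following an optimal policy. Fix $\eta>0$. Consider all finite DPs, all discount factors, and all Bellman feasible $\bar V$ with $\|V-\bar V\|_\infty\le\eta$.*

*(i) Let $0\le d\le\eta$ and $0<\Delta<\infty$. Among instances with $V(x_0)-\bar V(x_0)=d$ and all action gaps at least $\Delta$,*

$$
\sup\,\big(V(x_0)-L(x_0)\big)=\Gamma_\eta(d,\Delta).
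$$

*(ii) Let $\lambda$ be a finitely supported distribution on $(0,\infty)$, and take the action gap as the margin. There is a sequence of instances along which the law of $\Delta_*$ converges to $\lambda$ and $V(x_0)-L(x_0)$ converges to $\eta\int\psi(z/\eta)\,\lambda(dz)$.*

Thus the constants in (1) and (6) cannot be improved uniformly over problems. The extremal instances have $\alpha$ close to one and many states and actions. We do not claim sharpness for a fixed discount factor.

The theorem also shows that, with an optimal policy as the reference, the weak formulation has the same worst case as the strong one, despite its much simpler inner problems.

### 3.3. Rates of Convergence

**Corollary 3.1. (Fast Rates)** *Let $\mu$ be optimal and let the reformulation preserve $\mu$. Let $\bar V$ be Bellman feasible with $\|V-\bar V\|_\infty\le\eta$, take $\epsilon=0$, and let $\Delta$ be a margin.*

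*(i) If $\Delta_*\ge\underline\Delta>0$ almost surely, then $V(x_0)-L(x_0)\le\eta\psi(\underline\Delta/\eta)$.*

*(ii) If $\mathbb P(\Delta_*\le z)\le Cz^\beta$ for some $C,\beta>0$ and all $z>0$, then*

$$
V(x_0)-L(x_0)\le C\eta^{1+\beta}\int_0^\infty z^\beta|\psi'(z)|\,dz .
$$

*For $\beta=1$, the right side is $\tfrac54C\eta^2$.*

The condition in (ii) follows from the same condition on $\sum_t\alpha^t\mathbb P(\Delta(x_t)\le z)$, by a union bound.

For reformulations that do not preserve $\mu$, the coverage term in Theorem 3.1 is linear in $\eta$. Absolute continuity is still enough to make the gap of smaller order, although we obtain no rate.

**Proposition 3.1. (General Reformulations)** *Fix a DP, an optimal policy $\mu$, and a reformulation with $P_\mu(x,\cdot)\ll Q_{t,\mu}(x,\cdot)$ for all $x$ and $t$. Suppose a nonnegative Borel lower bound $\Delta$ on the action gap has $\Delta_*>0$ almost surely. Then $V(x_0)-L(x_0)=o(\eta)$ as $\eta\downarrow0$, uniformly over Bellman feasible $\bar V$ with $\|V-\bar V\|_\infty\le\eta$.*

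### 3.4. Ties and Infeasible Approximations

Some condition on ties is necessary for these fast rates.

**Proposition 3.2. (Ties)** *Consider a finite DP with optimal policy $\mu$, the strong SSP formulation, and perfect information. Suppose that a state $x$ reachable from $x_0$ under $\mu$ has an optimal action $u$ with*

$$
\mathbb P\big(s(x,u,w)\ne s(x,\mu(x),w)\big)>0.
$$

*Then there is $C>0$ such that, for every $\eta>0$, some Bellman feasible $\bar V$ with $\|V-\bar V\|_\infty\le\eta$ has $V(x_0)-L(x_0)\ge C\eta$.*

An action whose transition agrees almost surely with that of $\mu$ can be deleted without changing $L$. Proposition 3.2 and Corollary 3.1(i) therefore give a dichotomy for finite problems in this formulation. As $\eta\downarrow0$, the worst duality gap is either of order $\eta$ or exponentially small in $1/\eta$.

Bellman feasibility is what makes the guarantee independent of the horizon, and $\bar V\le V$ is not enough. To see this, take states $x_0,+,-,o$. In $x_0$, one action is free and leads to $+$ or $-$ with equal probability. The other costs $\Delta$ and leads to $o$. The states $\pm$ lead to $+$ or $-$ with equal probability, $o$ is fixed, and there are no other costs. Thus $V=0$.

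Take $\bar V(+)=-\eta$, $\bar V(-)=0$, and $\bar V(x_0)=\bar V(o)=-\eta/2$. In the strong SSP formulation with perfect information, the duality gap is $\mathbb E[(\eta W_{\tau-1}/2-\Delta)^+]$, where $W$ is a simple random walk independent of $\tau$. This tends to infinity as $\alpha\uparrow1$.

Theorem 3.1(iv) does apply to infeasible approximations, with a larger effective error. If $\|V-\bar V\|_\infty\le b$, we may take $\epsilon=-(1+\alpha)b$. Inequality (1) then holds for the strong SSP formulation with $\eta=2b/(1-\alpha)$.

## 4. Application to Dual Iteration

Chen and Glasserman (2007) and Chen, Ma, Liu, and Yu (2024) use each dual bound as the approximate value function for the next. Consider this scheme for a finite discounted DP. Given $\bar V_k$, let $\bar V_{k+1}(x)$ be the exact perfect information bound from state $x$ in the strong SSP formulation. Write $\log^*z$ for the number of times the natural logarithm must be applied to $z$ to obtain a value at most one.

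**Proposition 4.1. (Iteration Count)** *Suppose all action gaps are at least $\Delta\in(0,\infty)$. Let $\bar V_0$ be Bellman feasible with $\|V-\bar V_0\|_\infty\le\eta_0$, where $\eta_0>0$. Then every $\bar V_k$ is Bellman feasible. For $\xi>0$, we have $\|V-\bar V_k\|_\infty\le\xi$ whenever*

$$
k\ge\lceil2\eta_0/\Delta\rceil+\log^*(\Delta/\xi).
$$

The error bound first falls by $\Delta/2$ per step. Once it is below $\Delta/2$, each step at least exponentiates the ratio of $\Delta$ to the error bound. In contrast, value iteration may reduce the error only by the factor $\alpha$ per step. This comparison counts iterations only, and a dual iteration costs much more than a Bellman update.

## 5. Conclusion

We have strengthened the guarantee of BH for Bellman feasible penalties. For the strong SSP formulation and the weak formulation following an optimal policy, we have found the exact worst-case duality gap in terms of the approximation error and the action gaps.

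The guarantee adds nothing when the margin vanishes, as is typical with continuous actions. It adds at most $\Delta/2$ when $\Delta\le\eta$ and the margin is constant, and Theorem 3.2 shows that this limitation is real. It remains open to find the exact worst case for a fixed discount factor, and to determine how much more can be guaranteed under mixing or convexity assumptions.

## A. Proofs

### A.1. Reduction to a Single Trajectory

Let $\xi_1,\xi_2,\ldots$ be independent uniform variables on $(0,1)$, independent of everything else. On the original trajectory of $\mu$, define

$$
\zeta:=T\wedge\inf\{t\ge1:\xi_t>q_{t-1}(x_{t-1},x_t)\},\qquad
C_t:=\sum_{i<t\wedge T}r^\circ(x_i,\mu(x_i)).
$$

Given the trajectory and $T$, the event $\{\zeta=T\}$ has probability $\Pi$.

**Lemma A.1.** *Let $f:X\to[0,\infty]$ be Borel, with $r^\circ(x,u)\ge f(x)$ for all feasible $u\ne\mu(x)$. Suppose $\epsilon\ge0$, or that the reformulation is the strong SSP formulation. Then*

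$$
L(x_0)\ge\bar V(x_0)+\kappa\epsilon+\mathbb E[Z_f],
\qquad
Z_f:=\min\Big\{C_\zeta,\ \min_{t<\zeta}\big(C_t+f(x_t)\big)\Big\}.
$$

*Proof.* Fix a scenario $\mathbf w$ and a feasible action sequence $\mathbf u$, and write $r=\epsilon+r^\circ$ in $\tilde c(\mathbf u)$. The $\epsilon$ terms sum to at least $\epsilon\sum_{t<\tau}\prod_{i<t}\gamma_i$, which has mean $\kappa\epsilon$. In the strong SSP formulation they sum to exactly $\epsilon\tau$, for either sign of $\epsilon$.

Let $(y_t)_{t<\tau}$ be the trajectory of $\mu$ in the reformulation. Put $\ell_t:=\alpha^t\Phi_t(\mu)$ and $\tilde r_t:=r^\circ(y_t,\mu(y_t))$. Let $\sigma$ be the first $t<\tau$ with $u_t\ne\mu(y_t)$, or $\tau$ if there is none. Up to time $\sigma$, the states and weights under $\mathbf u$ equal those under $\mu$. Since $r^\circ\ge0$, the $r^\circ$ terms sum to at least

$$
\sum_{t<\sigma}\ell_t\tilde r_t+\mathbb 1_{\{\sigma<\tau\}}\ell_\sigma f(y_\sigma). \tag{7}
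$$

Let $\tilde\zeta$ be the first $t$ with $1\le t<\tau$ and $\xi_t>\alpha\varphi_{t-1,\mu(y_{t-1})}(y_{t-1},y_t)$, or $\tau$ if there is none. For $t<\tau$,

$$
\mathbb P(\tilde\zeta>t\mid\mathbf w)=\prod_{i<t}\min\{1,\alpha\varphi_{i,\mu(y_i)}(y_i,y_{i+1})\}\le\ell_t .
$$

Hence (7) is at least

$$
\mathbb E\Big[\sum_{t<\sigma\wedge\tilde\zeta}\tilde r_t+\mathbb 1_{\{\sigma<\tilde\zeta\}}f(y_\sigma)\,\Big|\,\mathbf w\Big]\ge\mathbb E[\tilde Z_f\mid\mathbf w],
$$

where $\tilde Z_f$ is defined like $Z_f$, with $(y_t)_{t<\tilde\zeta}$ in place of $(x_t)_{t<\zeta}$. This lower bound does not depend on $\mathbf u$, so it applies to every policy under every relaxation.

Both $(y_t)_{t<\tilde\zeta}$ and $(x_t)_{t<\zeta}$ are killed Markov chains started at $x_0$ with kernels $K_t$. Therefore $\mathbb E[\tilde Z_f]=\mathbb E[Z_f]$. ∎

### A.2. A Martingale Inequality

For $v\in[0,1]$, $z\ge0$, and $g\in[0,\infty]$, define

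$$
p(v,z,g):=\begin{cases}
0,&g=0,\\
(v+g-1-z)^+/g,&0<g\le1,\\
\exp(-\min\{z,g-1\})\,\big(v-(z+1-g)^+\big)^+,&1\le g<\infty,\\
v\exp(-z),&g=\infty.
\end{cases}
$$

For $y\in[0,\infty]$, let $J(v,y,g):=\int_0^yp(v,z,g)\,dz$.

**Lemma A.2.** *The function $J$ has the following properties.*

*(a) It is convex in $v$, and $0\le J(v,y,g)\le J(v,\infty,g)=v-\Gamma_1(v,g)\le v$.*

*(b) $J(v,y,g)=J\big(v,\min\{y,(v+g-1)^+\},g\big)$.*

*(c) For $0\le\rho\le v$, we have $\min\{\rho,y\}+J(v-\rho,(y-\rho)^+,g)\ge J(v,y,g)$.*

*(d) $J(v,y,g)+\psi(g)$ is nonincreasing in $g$.*

*Proof.* The function $p$ is convex in $v$, lies in $[0,1]$, and vanishes for $z\ge(v+g-1)^+$. This gives convexity and (b).

For $0<g\le1$, integration gives $J(v,\infty,g)=((v+g-1)^+)^2/(2g)$. For $g\ge1$ and $k:=g-1$,

$$
J(v,y,g)=\begin{cases}
v\,(1-\exp(-y)),&y\le k,\\
v\,(1-\exp(-k))+\exp(-k)\displaystyle\int_0^{y-k}(v-z)^+dz,&y\ge k.
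\end{cases} \tag{8}
$$

Setting $y=\infty$ completes (a).

For (c), the case $g=0$ is trivial, and the case $\rho\ge y$ follows from $p\le1$. Suppose $\rho<y<\infty$. If $0<g\le1$, then $p(v-\rho,z,g)=p(v,z+\rho,g)$. Thus

$$
J(v-\rho,y-\rho,g)=\int_\rho^yp(v,z,g)\,dz\ge J(v,y,g)-\rho.
$$

If $g>1$, then (8) gives

$$
\partial_vJ+\partial_yJ=1-(1-v)\exp(-\min\{y,k\})\le1 .
$$

Integrating along the segment from $(v-\rho,y-\rho)$ to $(v,y)$ proves (c). The case $y=\infty$ follows by taking limits.

For (d), fix $v$ and $z$. The function $p$ is continuous and piecewise smooth in $g\in(0,\infty)$, and almost everywhere

$$
\partial_gp=\begin{cases}
g^{-2}(1-v+z)\,\mathbb 1_{\{z<v+g-1\}},&0<g<1,\\
\exp(-k)(1-v+z-k)\,\mathbb 1_{\{k<z<k+v\}},&g>1.
\end{cases}
$$

Both expressions are nonnegative. The integral of the first over $z\ge0$ is at most $g^{-2}\int_0^gt\,dt=1/2$. The integral of the second is at most $\exp(-k)\int_0^1t\,dt=\exp(1-g)/2$. In each case the bound is $-\psi'(g)$, so Tonelli's theorem gives (d) on $(0,\infty)$.

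The endpoint $g=0$ follows from $J\le g/2$ for $g\le1$. The endpoint $g=\infty$ follows by monotone convergence. ∎

**Lemma A.3.** *Let $(\mathcal H_t)$ be a filtration with $\mathcal H_0$ trivial, and let $\rho_t\ge0$ and $g_t\in[0,\infty]$ be adapted. Put $A_t:=\sum_{i<t}\rho_i$. Suppose that $v_t:=\mathbb E[A_\infty-A_t\mid\mathcal H_t]\le1$ for all $t$. Then*

$$
Z:=\min\Big\{A_\infty,\ \inf_t\big[A_t+(v_t+g_t-1)^+\big]\Big\}
$$

*satisfies*

$$
\mathbb E[Z]\ge v_0-\Gamma_1(v_0,g_0)+\psi(g_0)-\mathbb E\big[\psi(\inf\nolimits_tg_t)\big].
$$

*Proof.* Replacing $g_t$ by $\min_{i\le t}g_i$ can only decrease $Z$ and leaves the right side unchanged. We may therefore assume that $g_t$ is nonincreasing. Define

$$
b_t:=\min_{i\le t}\big[A_i+(v_i+g_i-1)^+\big],\qquad y_t:=(b_t-A_t)^+,
$$

$$
M_t:=\min\{A_t,b_t\}+J(v_t,y_t,g_t)+\psi(g_t).
$$

The definitions give

$$
\begin{aligned}
\min\{A_{t+1},b_{t+1}\}&=\min\{A_t,b_t\}+\min\{\rho_t,y_t\},\\
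y_{t+1}&=\min\{(y_t-\rho_t)^+,\ (v_{t+1}+g_{t+1}-1)^+\}.
\end{aligned}
$$

Applying Lemma A.2(b) and then (d), we obtain

$$
M_{t+1}\ge\min\{A_t,b_t\}+\min\{\rho_t,y_t\}+J\big(v_{t+1},(y_t-\rho_t)^+,g_t\big)+\psi(g_t).
$$

On the right, only $v_{t+1}$ may fail to be $\mathcal H_t$-measurable, and $\mathbb E[v_{t+1}\mid\mathcal H_t]=v_t-\rho_t$. Jensen's inequality and Lemma A.2(c) give $\mathbb E[M_{t+1}\mid\mathcal H_t]\ge M_t$.

By (a) and (b), $M_0=v_0-\Gamma_1(v_0,g_0)+\psi(g_0)$. Also by (a),

$$
M_0\le\mathbb E[M_t]\le\mathbb E[\min\{A_t,b_t\}]+\mathbb E[v_t]+\mathbb E[\psi(g_t)].
$$

Since $A_\infty$ is integrable, $\mathbb E[v_t]\to0$. Moreover, $\min\{A_t,b_t\}$ converges to $Z$ and is at most $A_\infty$, and $\psi$ is bounded and continuous. Dominated convergence completes the proof. ∎

### A.3. Proof of Theorem 3.1

Let $f(x):=(\Delta(x)+h(x)-\eta)^+$, and consider a feasible $u\ne\mu(x)$. If $\Delta(x)\le a(x,u)$, then (3) and $\alpha P_uh\le\eta$ give $r^\circ(x,u)\ge\Delta(x)+h(x)-\eta$. If $\Delta(x)\le r^\circ(x,u)$, the same inequality follows from $h\le\eta$. Since also $r^\circ\ge0$, Lemma A.1 applies to $f$.

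Let $\mathcal H_t$ be generated by the states $x_i$, the variables $\xi_i$, and the events $\{T>i\}$, for $i\le t$. Apply Lemma A.3 with

$$
\rho_t=\frac{r^\circ(x_t,\mu(x_t))}{\eta}\,\mathbb 1_{\{t<T\}},\qquad
g_t=\begin{cases}\Delta(x_t)/\eta,&t<\zeta,\\ 0,&\zeta\le t<T,\\ \infty,&t\ge T.\end{cases}
$$

Because $h$ is the value of $\mu$ under $r^\circ$, we have $v_t=\mathbb 1_{\{t<T\}}h(x_t)/\eta\le1$. In particular, $v_0=d/\eta$ and $g_0=\Delta_0/\eta$.

We check that $\eta Z=Z_f$. The terms with $t<\zeta$ agree. If $\zeta<T$, the term with $t=\zeta$ is $A_\zeta$, and neither the later terms nor $A_\infty$ is smaller. If $\zeta=T$, then $A_\infty=A_\zeta$ and the later terms are infinite.

Finally, $\inf_tg_t$ equals $\Delta_*/\eta$ on $\{\zeta=T\}$ and zero otherwise. Hence $\mathbb E[\psi(\inf_tg_t)]=\Psi$. Lemmas A.1 and A.3, with $\Gamma_\eta(d,z)=\eta\Gamma_1(d/\eta,z/\eta)$, give (4).

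Since $\Gamma_\eta(d,\Delta_0)\le\eta\psi(\Delta_0/\eta)$, inequality (4) gives (5) without the positive part. The positive part follows from $Z_f\ge0$. Under the assumptions of (iii), $\Psi=\psi(\Delta_0/\eta)$, which gives (6). The sign of $\epsilon$ was used only in Lemma A.1, which proves (iv). ∎

### A.4. Proof of Theorem 3.2

The upper bounds follow from Theorem 3.1 with $\epsilon=0$. For the lower bounds, scale costs so that $\eta=1$. The case $d=0$ is trivial, so assume $d>0$.

**The instances.** For $n\ge2$, take states $0,1,\ldots,n$ and $\star$. Put $h(i)=i/n$ and $h(\star)=1$.

Under the action of $\mu$, the states $0$ and $\star$ are fixed, $n$ moves to $n-1$, and every other $i$ moves to $i\pm1$ with equal probability. This action costs $h-\alpha P_\mu h$, which lies in $[0,1]$.

Each state $i\in\{1,\ldots,n\}$ also has $n$ *exit* actions, each with cost

$$
\big(\Delta+i/n-\alpha(1-1/n)\big)^+ .
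$$

In each period the noise includes an independent uniform index in $\{1,\ldots,n\}$. The exit action with that index leads to $0$, and the others lead to $\star$.

The Bellman equation shows that $V=h$ and that $\mu$ is optimal. All action gaps are at least $\Delta$, and the gap at $n$ is exactly $\Delta$. Since costs are nonnegative, $\bar V=0$ is Bellman feasible.

In either formulation, a decision maker with perfect information can follow $\mu$, exit from any state in $\{1,\ldots,n\}$, and pay nothing afterward. In the strong formulation, the correct index is known. In the weak formulation, either the next state is $0$ or the exit action has likelihood ratio zero.

Start $\mu$ at $i_0\in\{1,\ldots,n\}$, and let $\theta$ be its hitting time of $0$. This time has finite mean. Let $N_t$ count the visits to $n$ before time $t$, and define

$$
Y_\Delta:=\min\Big\{N_\theta,\ \min_{t<\theta}\big[N_t+(n\Delta+x_t-n)^+\big]\Big\}.
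$$

As $\alpha\uparrow1$, the cost of $\mu$ in state $i$ tends to $\mathbb 1_{\{i=n\}}/n$, and $\mathbb P(\tau>\theta)\to1$. The optimal inner cost is at most $\theta$. Therefore

$$
\liminf_{\alpha\uparrow1}\big(V(i_0)-L(i_0)\big)\ge\frac{i_0-\mathbb E[Y_\Delta]-1}{n}. \tag{9}
$$

The process $S_t:=x_t+N_t$ is constant on steps out of $n$. On all other steps before $\theta$, it moves by $\pm1$ with equal probability. It is thus a martingale, and $\mathbb E[N_\theta]=i_0$. Considering the last visit to $n$ before $t$ gives

$$
N_t\le\big(\max\nolimits_{i\le t}S_i-n+1\big)^+. \tag{10}
$$

Below, we let $n\to\infty$ with $i_0=\lfloor nd\rfloor$. Note that $Y_\Delta$ is nondecreasing in $\Delta$.

**The case $\Delta\le1$.** Put $j:=\lceil n\Delta\rceil$ and $i':=(i_0+j-n)^+$. The variable $Y_{j/n}$ is an integer between $0$ and $i'$.

Fix an integer $m$ with $0\le m<i'$. Let $H$ be the minimum of $\theta$ and the first time $S$ hits $m+n-j$ or $m+n$. Optional stopping gives

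$$
\mathbb P(S_H=m+n)\le(i'-m)/j.
$$

Outside this event, (10) gives $N_H\le m$. If $H=\theta$, then $Y_{j/n}\le N_\theta\le m$. Otherwise, the term with $t=H$ in $Y_{j/n}$ equals $\max\{N_H,S_H+j-n\}=m$. Hence $\mathbb P(Y_{j/n}>m)\le(i'-m)/j$, and summing over $m$ gives

$$
\mathbb E[Y_{j/n}]\le\frac{i'(i'+1)}{2j}. \tag{11}
$$

The right side of (9) therefore has lower limit at least $d-((d+\Delta-1)^+)^2/(2\Delta)=\Gamma_1(d,\Delta)$.

**The case $\Delta>1$.** Put $k:=\lceil n(\Delta-1)\rceil$ and

$$
D:=N_\theta-Y_1=\big(N_\theta-\min\nolimits_{t<\theta}S_t\big)^+.
$$

Then $N_\theta-Y_{1+k/n}=(D-k)^+$.

The event $\{D>0\}$ occurs exactly when $N_t>\min_{i\le t}S_i$ for some $t\le\theta$. Consider the first such $t$. Since $S\ge N$, the minimum was attained before $t$, and it never changes afterward. So $N$ has just increased, the excess is exactly one, and $x_t=n-1$.

From $n-1$, the chain returns to $n$ before hitting $0$ with probability $1-1/n$. The strong Markov property gives $\mathbb P(D>m)=\mathbb P(D>0)(1-1/n)^m$ for integers $m\ge0$. Using (11) with $j=n$, we obtain

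$$
i_0-\mathbb E[Y_\Delta]\ge\mathbb E[(D-k)^+]=(1-1/n)^k\,\mathbb E[D]\ge(1-1/n)^k\Big(i_0-\frac{i_0(i_0+1)}{2n}\Big).
$$

The right side of (9) therefore has lower limit at least $(d-d^2/2)\exp(1-\Delta)=\Gamma_1(d,\Delta)$.

**Completing the proof.** To make the initial error exactly $d$, add an initial state with one action, which costs $d-\alpha i_0/n$ and leads to $i_0$. This multiplies the duality gap by $\alpha$ and proves (i).

For (ii), take one copy of the construction for each atom of $\lambda$, with $\Delta$ equal to that atom. Add an initial state with one action, which costs $1-\alpha$ and leads to state $n$ of a copy drawn from $\lambda$. Then $\Delta_*$ has law $\alpha\lambda$ plus mass $1-\alpha$ at infinity. The duality gap is $\alpha$ times the $\lambda$-average of the gaps in the copies. The case $d=1$ above gives the stated limit along a sequence with $n\to\infty$ and $\alpha\uparrow1$ sufficiently fast. ∎

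### A.5. Remaining Proofs

**Proof of Corollary 3.1.** Part (i) follows from (1), since $\psi$ is decreasing. For (ii), Tonelli's theorem gives

$$
\mathbb E[\psi(\Delta_*/\eta)]=\int_0^\infty\mathbb P(\Delta_*\le\eta z)\,|\psi'(z)|\,dz .
$$

For $\beta=1$, we have $\int_0^\infty z|\psi'(z)|\,dz=\int_0^\infty\psi(z)\,dz=5/4$. ∎

**Proof of Proposition 3.1.** Take $\epsilon=0$, and use $y_t$, $\ell_t$, $\tilde r_t$, and $\sigma$ from Lemma A.1. By absolute continuity, every nonnegative Borel $F$ satisfies

$$
\mathbb E[\mathbb 1_{\{t<\tau\}}\ell_tF(y_t)]=\alpha^t\,\mathbb E[F(x_t)].
$$

It follows that $S:=\sum_{t<\tau}\ell_t$ is integrable and that $R:=\sum_{t<\tau}\ell_t\tilde r_t$ has mean $d$. It also follows that

$$
m:=\min\{\ell_t\Delta(y_t):t<\tau,\ \ell_t>0\}
$$

is almost surely positive. Neither $S$ nor $m$ depends on $\bar V$. Since $\tilde r_t\le h(y_t)\le\eta$, we have $R\le\eta S$.

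If $\sigma=\tau$ or $\ell_\sigma=0$, then $\tilde c(\mathbf u)-\bar V(x_0)\ge R$. Otherwise, (3) gives

$$
\tilde c(\mathbf u)-\bar V(x_0)\ge\ell_\sigma(\Delta(y_\sigma)-\eta)\ge m-\eta S.
$$

Thus every $\mathbf u$ satisfies $\tilde c(\mathbf u)-\bar V(x_0)\ge R\,\mathbb 1_{\{2\eta S\le m\}}$. Consequently,

$$
V(x_0)-L(x_0)\le\eta\,\mathbb E\big[S\,\mathbb 1_{\{2\eta S>m\}}\big],
$$

and the expectation tends to zero by dominated convergence. ∎

**Proof of Proposition 3.2.** For any $v:X\to[\alpha,1]$, the function $\bar V=V-\eta v$ is Bellman feasible by (3).

Choose $t_0$ with $\mathbb P(x_{t_0}=x)>0$. Let $\mu'$ follow $\mu$, except that it takes $u$ at time $t_0$ if the state is $x$. Both policies use only optimal actions. Their penalized costs are therefore $\bar V(x_0)+\eta B$ and $\bar V(x_0)+\eta B'$, where $B$ and $B'$ are the sums of $v(x_t)-\alpha P_{u_t}v(x_t)$ along their trajectories before $\tau$.

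These sums do not depend on $\eta$, and both have mean $v(x_0)$. Choosing the better policy in hindsight gives

$$
V(x_0)-L(x_0)\ge\frac\eta2\,\mathbb E|B-B'| .
$$

It remains to choose $v$ so that $\mathbb P(B\ne B')>0$. If $P_u(x,\cdot)\ne P_\mu(x,\cdot)$, choose $v$ with $P_uv(x)\ne P_\mu v(x)$. Then $B\ne B'$ when $x_{t_0}=x$ and $\tau=t_0+1$.

Otherwise, choose distinct states $y,y'$ that, with positive probability, are the respective successors of $x$ under $\mu(x)$ and $u$. The matrix $I-\alpha P_\mu$ is invertible and maps constants to constants. We can therefore choose $v$ with values in $[\alpha,1]$ such that $(I-\alpha P_\mu)v$ differs at $y$ and $y'$. Then $B\ne B'$ when $x_{t_0}=x$, these successors occur, and $\tau=t_0+2$. ∎

**Proof of Proposition 4.1.** We first check Bellman feasibility, which is the discounted counterpart of Proposition 3.2 in Chen, Ma, Liu, and Yu (2024, arXiv version). Let $r_k$ be the slack of $\bar V_k$. In the inner problem from $x$, fix the first action $u$ and optimize the remaining actions. Given no absorption at the first step, the remaining scenario has the original law and is independent of the first transition. Hence

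$$
\bar V_{k+1}(x)-\bar V_k(x)\le r_k(x,u)+\alpha P_u(\bar V_{k+1}-\bar V_k)(x).
$$

This rearranges to $\bar V_{k+1}(x)\le c(x,u)+\alpha P_u\bar V_{k+1}(x)$.

Define $\eta_{k+1}:=\eta_k\psi(\Delta/\eta_k)$. Applying Corollary 3.1(i) in every state gives $\|V-\bar V_k\|_\infty\le\eta_k$ by induction.

If $\eta_k\ge\Delta$, then $\eta_{k+1}=\eta_k-\Delta/2$. If $\eta_k\le\Delta$, then $\eta_{k+1}\le\Delta/2$. Thus $z_k:=\Delta/\eta_k$ is at least $2$ for $k\ge\lceil2\eta_0/\Delta\rceil$. From then on,

$$
z_{k+1}=2z_k\exp(z_k-1)\ge\exp(z_k).
$$

After $\log^*(\Delta/\xi)$ further steps, $z_k\ge\Delta/\xi$. ∎

## B. Extension to Local Error Bounds

In large problems, $\bar V$ may be accurate only near the states that $\mu$ usually visits. The guarantee extends to this situation.

**Proposition B.1.** *In Theorem 3.1, drop the assumption $h\le\eta$. Let $B$ be a Borel set such that $h(x)\le\eta$ and $\alpha P_uh(x)\le\eta$ for all $x\in B$ and $u\in U(x)$. Let $\nu:=\inf\{t:x_t\notin B\}$. Then (5) holds with $d$ replaced by*

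$$
d':=h(x_0)-\mathbb E\big[\mathbb 1_{\{\nu<\infty\}}\alpha^\nu h(x_\nu)\big].
$$

*Proof.* Let $f=(\Delta+h-\eta)^+$ on $B$ and $f=0$ elsewhere. The argument in Section A.3 shows that Lemma A.1 applies to $f$.

Use the processes of Section A.3, but set $\rho_t=0$ and $g_t=\infty$ for $t\ge\nu$. Then $v_0=d'/\eta$ and

$$
v_t\le\mathbb 1_{\{t<\nu\wedge T\}}h(x_t)/\eta\le1 .
$$

We claim that $\eta Z\le Z_f$. For $t<\nu\wedge\zeta$, the $t$th term of $\eta Z$ is no larger than the $t$th term of $Z_f$. Every other term of $Z_f$ is at least $C_{\nu\wedge\zeta}$. Moreover, $\eta Z\le C_{\nu\wedge\zeta}$: use the term $t=\zeta$ if $\zeta<\nu\wedge T$, and the term $A_\infty$ otherwise. This proves the claim.

The modification can only increase $\inf_tg_t$. Lemma A.3 and $\Gamma_1(v_0,g_0)\le\psi(g_0)$ therefore give $\mathbb E[Z_f]\ge d'-\eta\Psi$. Since $Z_f\ge0$, the result follows. ∎
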